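# A coverage dichotomy for empirical likelihood intervals based on local linear smoothers

Claude

*Autonomous unpublished manuscript*

## Summary

A necessary and sufficient condition is given for Wilks' theorem to hold for the empirical likelihood built on the local linear smoother. The regression function need only be continuous at the point of interest, the bandwidth need only tend to zero, and the design may be fixed or random. The weighted errors are independent given the design and nondegenerate. The errors may be centred with bounded variances, or symmetric, or centred and uniformly integrable; only in the last case are the individual smoothing weights assumed negligible. When the condition fails, the intervals undercover at every sufficiently high confidence level along a subsequence of sample sizes. The ratio of the true to the nominal error probability then grows at least linearly in the normal critical value, and at least exponentially in the last case. Both orders are attained.

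*Some key words:* Confidence interval; Coverage error; Domain of attraction; Empirical likelihood; Leverage; Local linear smoother; Wilks' theorem.

## 1. Introduction

Suppose that responses $Y_i=m(X_i)+\varepsilon_i$ $(i=1,\ldots,n)$ are observed at design points $X_i\in[0,\infty)$, that the errors are independent given the design, and that a confidence interval is wanted for the unknown function $m$ at a point $x$.

Chen & Qin (2000) obtained such an interval by combining the empirical likelihood of Owen (1988) with the local linear smoother. Their Theorem 1 states that the log likelihood ratio at $m(x)$ is asymptotically $\chi^2_1$ if the bandwidth $h$ satisfies $nh^5\to0$, and only then if $m''(x)\ne0$. Among its assumptions are $nh\to\infty$, at least four moments, a positive design density, and two continuous derivatives of $m$, the density and the variance function.

Otsu, Xu & Matsushita (2015) carried the method over to regression discontinuity designs. Fang et al. (2025) avoided undersmoothing by changing the weights, again with four moments and a positive density. Higher-order coverage in regular cases was studied by Ma & Yu (2020) and, for Wald intervals, by Calonico, Cattaneo & Farrell (2022). General sufficient conditions for a chi-squared limit appear in Owen (2001) and Hjort, McKeague & Van Keilegom (2009), and Cheng, Liu & Liu (2017) allowed infinite variance in the case of a population mean. Tsao (2004) gave finite-sample upper bounds on coverage. These results do not identify which conditions on the errors and the design a smoother needs.

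Converse theorems are available for self-normalised sums. Giné, Götze & Mason (1997) treated identically distributed observations, and Li et al. (2026) arbitrary independent arrays. The likelihood ratio is close to the square of such a sum when no summand dominates, but that is the very property a converse has to establish. Without it the two statistics behave differently; see Remark 4.

In this paper we characterise the chi-squared limit. We assume that $m$ varies little over the smoothing window, that the weighted errors are nondegenerate, and that the errors satisfy one of three centring conditions. Failure of the limit then always makes the intervals anticonservative at high levels: along a subsequence, the upper tail of the statistic is at least a constant multiple of that of $\chi^2_2$. For a nonrandom design and bounded variances, every limit distribution has a tail that either has the order of a $\chi^2_j$ tail for an integer $j$, or is heavier than all of these.

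The criterion is stated in § 2, its necessity and the coverage bounds are proved in § 3, and § 4 makes it explicit in a location-scale model.

## 2. Empirical likelihood confidence intervals

The design $(X_1,\ldots,X_n)$ may be nonrandom or have any joint distribution, and $E_*$ and $\mathrm{pr}_*$ are conditional on it. Until § 4, $x$, $m$ and all distributions may depend on $n$, so interior and boundary points need no separate treatment. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

Let $K$ be a kernel vanishing outside $[-1,1]$, and put
$$T_i=(x-X_i)/h,\qquad s_j=\sum K(T_i)T_i^j,\qquad W_i=K(T_i)(s_2-T_is_1).$$
The local linear estimator is $\sum W_iY_i/\sum W_i$. The log empirical likelihood ratio of Chen & Qin (2000) is
$$l(\theta)=-2\log\sup\Big\{\prod np_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_iW_i(Y_i-\theta)=0\Big\},$$
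where the supremum of the empty set is zero. The interval of nominal level $\alpha$ is $I_\alpha=\{\theta:l(\theta)\le z_\alpha^2\}$, where $z_\alpha$ is the $(1+\alpha)/2$-quantile of $N(0,1)$. We write $l_n=l\{m(x)\}$.

Let $w_i=W_i/(\sum W_j^2)^{1/2}$, with $0/0=0$, and define
$$J=\{i:|X_i-x|\le h\},\qquad d_i=m(X_i)-m(x),\qquad q(y)=\sum E_*\min\big[w_i^2\{Y_i-m(x)\}^2/y^2,\,1\big].$$
We use the following conditions.

(i) $\delta=\max_{i\in J}|d_i|\to0$ in probability.

(ii) One of the following holds, the requirements on $\varepsilon_i$ being imposed for all $n$ and all $i\in J$:

- (a) $E_*\varepsilon_i=0$ and $E_*\varepsilon_i^2\le C$;
- (b) $E_*\varepsilon_i=0$, $E_*\{|\varepsilon_i|1(|\varepsilon_i|>y)\}\le\omega(y)$ for a fixed function $\omega$ vanishing at infinity, and $\max|w_i|\to0$ in probability;
- (c) given the design, $\varepsilon_i$ is symmetric about zero.

(iii) $1/q(1)=O_p(1)$.

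Condition (i) holds if $m$ and $x$ are fixed, $m$ is continuous at $x$ and $h\to0$. Condition (iii) excludes degeneracy. Since $\min(w_i^2y^2,1)\ge w_i^2\min(y^2,1)$, it follows from (i) if, with probability tending to one, the weights are not all zero and $\mathrm{pr}_*(|\varepsilon_i|>c)\ge c$ for $i\in J$. Cases (a) and (c) allow a few design points to carry much of the weight. Case (b) does not, so such designs are not covered when the errors are asymmetric with infinite variance.

We normalise by truncated second moments, as is usual for self-normalised sums. Let $B=\min\{y\ge1:q(y)\le1\}$, so that $q(B)=\min\{q(1),1\}$. Let $\tau(y)=\max\{-1,\min(y,1)\}$, and put
$$\xi_i=w_i\{Y_i-m(x)\}/B,\qquad \Gamma=\sum E_*|\tau(\xi_i)|^3,\qquad \beta=\sum E_*\tau(\xi_i).$$
Here $\Gamma$ measures the influence of individual observations and $\beta$ is a standardised bias.

**Theorem 1.** *Under conditions* (i)–(iii), *$l\{m(x)\}$ converges in distribution to $\chi^2_1$ if and only if*
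$$\Gamma+|\beta|\to0\quad\text{in probability}.\tag{1}$$

The proof needs some preparation. Write $y_+=\max(y,0)$ and $y_-=(-y)_+$, and set $\log0=-\infty$. Then
$$l_n=2\sup_\lambda G_0(\lambda),\qquad G_k(\lambda)=\sum_{i>k}\log(1+\lambda\xi_i)_+ .\tag{2}$$
If the $\xi_i$ take both signs, this is the usual Lagrange dual. If all are zero, both sides vanish, and in the remaining case both are infinite. Each $G_k$ is concave.

Put $\eta_i=\xi_i$ in case (a), and $\eta_i=\tau(\xi_i)$ in cases (b) and (c). For a nonrandom design, (i) and (ii) give
$$\sum E\eta_i^2\le C,\qquad \rho^2=\sum(E\eta_i)^2\to0.\tag{3}$$
Indeed, the first sum is at most $C+\delta^2$ in case (a), and equals $q(B)$ otherwise. For the second, $|E\eta_i|\le|w_i|\delta$ in cases (a) and (c), while in case (b)
$$|E\eta_i|\le|w_i|\{\delta+\omega(1/\max|w_j|)\},$$
because $\tau$ is a contraction and $|\tau(y)-y|\le|y|1(|y|>1)$.

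For $0<u<1$, the bound $q(B)\le1$ and the Cauchy–Schwarz inequality give
$$u^3\sum\mathrm{pr}(|\xi_i|>u)\le\Gamma\le u+\sum\mathrm{pr}(|\xi_i|>u),\qquad \sum|E\eta_i-E\tau(\xi_i)|\le C\Gamma^{1/2}.\tag{4}$$
These inequalities remain true if all sums, including that defining $\Gamma$, are restricted to $i>k$.

The following quadratic approximation is standard; compare Hjort et al. (2009, Remark 2.7).

**Lemma 1.** *Let the design be nonrandom, let* (i) *and* (ii) *hold, and fix $k\ge0$. Suppose that, for every $u>0$,*
$$\sum_{i>k}\mathrm{pr}(|\xi_i|>u)\to0,\qquad \sum_{i>k}E\eta_i\to b\in\mathbb R,\qquad \sum_{i>k}E\tau(\xi_i)^2\to\sigma^2 .$$
*Then $Z_n=\sum_{i>k}\xi_i\to N(b,\sigma^2)$ in distribution, and*
$$G_k(\lambda)=\lambda Z_n-\tfrac12\lambda^2\sigma^2+o_p(1)$$
*uniformly on bounded sets. If $\sigma>0$, then for every fixed real $a$*
$$\sup_\lambda\{G_k(\lambda)+a\lambda\}=(Z_n+a)^2/(2\sigma^2)+o_p(1).$$

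*Proof.* All sums and maxima are over $i>k$. We have $\max|\xi_i|=o_p(1)$, so $\xi_i$ may be replaced by $\tau(\xi_i)$. By (3) and (4),
$$\sum E|\tau(\xi_i)|^3\to0,\qquad\sum E\tau(\xi_i)\to b,\qquad\sum\mathrm{var}\,\tau(\xi_i)\to\sigma^2.$$
The limit of $Z_n$ follows from Lyapunov's theorem, or from Chebyshev's inequality if $\sigma=0$. The variance of $\sum\tau(\xi_i)^2$ is at most $\sum E|\tau(\xi_i)|^3$, so $\sum\xi_i^2\to\sigma^2$ in probability. The expansion now follows from $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le\frac12$.

With probability tending to one, $G_k(\lambda)+a\lambda$ is larger at $(Z_n+a)/\sigma^2$ than at the two points at unit distance from it. By concavity its maximum lies between those points, where the expansion applies. □

*Proof of Theorem* 1. Assume (1), and suppose first that the design is nonrandom with $q(1)\ge c$. Every subsequence has a further subsequence along which $q(B)\to\sigma^2>0$. By (4), Lemma 1 applies with $k=0$ and $b=0$. Hence $l_n=Z_n^2/\sigma^2+o_p(1)$ converges to $\chi^2_1$.

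For a random design, choose constants $u_n\to0$ that bound $\delta$, $\Gamma$, $|\beta|$ and, in case (b), $\max|w_i|$, with probability tending to one. The conditional distribution of $l_n$ converges to $\chi^2_1$ along every sequence of designs obeying these bounds and $q(1)\ge c$. It therefore converges uniformly over such designs. Average over the design and let $c\to0$, using (iii).

Necessity follows from Theorem 3 below, by choosing $\alpha$ so that the right-hand side of (9) exceeds one. □

**Corollary 1.** *Under* (i), (ii)(a) *and* (iii), *$l\{m(x)\}$ is asymptotically $\chi^2_1$ if and only if*
$$\max|w_i\varepsilon_i|\to0,\qquad\sum w_i\{m(X_i)-m(x)\}\to0\quad\text{in probability}.$$

*Proof.* When $\delta\le1$, we have $1\le B\le C$, and (4) holds conditionally on the design. If $P=\sum\mathrm{pr}_*(|\xi_i|>u)$, then
$$1-e^{-P}\le\mathrm{pr}_*(\max|\xi_i|>u)\le P.$$
Thus $\Gamma=o_p(1)$ if and only if $\max|w_i\varepsilon_i|=o_p(1)$. In that case $\beta=\sum w_id_i/B+o_p(1)$ by (4). □

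*Remark* 1. Theorems 1–3 use nothing about the $W_i$ except that they are functions of the design and vanish outside $J$. With $J=\{i:W_i\ne0\}$, they apply equally to local polynomials of any degree, to several covariates, and to the bias-correcting weights of Fang et al. (2025).

## 3. Coverage accuracy

We now study the coverage when (1) fails; condition (iii) is not needed for this. Since $l_n$ can be infinite or diverge, we regard its distribution as a probability measure on the compact space $[0,\infty]$. For such a measure $F$, write $\bar F(t)=F([t,\infty])$.

**Theorem 2.** *Let the design be nonrandom and let* (i) *and* (ii) *hold. Suppose that, along a subsequence, $\Gamma+|\beta|$ is bounded away from zero and the distribution of $l_n$ converges to $F$. Then there is $c>0$ such that*
$$\bar F(t)\ge c\,e^{-t/2}\qquad(t\ge0).\tag{5}$$
*In case* (b), *$c$ can be chosen so that*
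$$\bar F(t)\ge c\exp(-t/2+ct^{1/2})\qquad(t\ge0).\tag{6}$$
*In case* (a), *either $\bar F(t)\asymp\mathrm{pr}(\chi^2_{k+1}\ge t)$ for an integer $k\ge1$, or $\bar F(t)/\mathrm{pr}(\chi^2_j\ge t)\to\infty$ as $t\to\infty$ for every $j$.*

The integer $k$ turns out to be the number of observations whose influence does not vanish. Each costs one degree of freedom in the tail.

For centred variables, $\prod(1+\lambda\eta_i)$ has expectation one, a fact that underlies the dual likelihood of Mykland (1995). Taking positive parts of the factors raises the expectation, and we show that the excess must appear in the tail of $l_n$. For $\lambda\ge1$, let
$$g_i=(1+\lambda\eta_i)_+,\qquad S=\sum\log g_i,\qquad\Lambda(\lambda)=\sum\log Eg_i,\qquad\Delta_i=E(-1-\lambda\eta_i)_+ .$$
As $\lambda\ge1$, we have $g_i\le(1+\lambda\xi_i)_+$, and so $S\le l_n/2$ by (2). If $\lambda\rho\le\frac12$, then
$$Eg_i=1+\lambda E\eta_i+\Delta_i\ge(1+\lambda E\eta_i)(1+\Delta_i/2)\ge\tfrac12.$$
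Put $b_n=\sum E\eta_i$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, it follows that
$$\Lambda(\lambda)\ge\lambda b_n-\lambda^2\rho^2+\sum\log(1+\Delta_i/2).\tag{7}$$
Under the same restriction, $|g_i-1|\le\lambda|\eta_i|$ gives
$$Eg_i^2/(Eg_i)^2\le1+4\lambda^2E\eta_i^2.\tag{8}$$

The next lemma combines a change of measure with a normal approximation, in the manner of Bahadur & Ranga Rao (1960). We use the Berry–Esseen theorem in the following form (Shevtsova, 2010). If a sum of independent variables has variance $v>0$, and the third absolute central moments of its terms add to $v_3$, then its standardised distribution function is uniformly within $v_3v^{-3/2}$ of the standard normal one.

**Lemma 2.** *Let the design be nonrandom, let* (i) *and* (ii) *hold, and let $b_n$ be bounded. Let $\gamma$ be nonnegative and nondecreasing on $[1,\infty)$. Suppose that there is $\lambda_0\ge1$ such that, for every $\lambda_1>\lambda_0$ and all sufficiently large $n$,*
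$$\Lambda(\lambda)\ge\gamma(\lambda)+301\log\lambda\qquad(\lambda_0\le\lambda\le\lambda_1).$$
*Then there is $c>0$ such that, for all sufficiently large $t$,*
$$\liminf_{n}\mathrm{pr}(l_n\ge t)\ge\exp\{-t/2+\gamma(ct^{1/2})\}.$$

*Proof.* Let $\lambda\ge\lambda_0$ and $\lambda\rho\le\frac12$. The constants $C$ below depend only on the bounds for $\sum E\eta_i^2$ and $|b_n|$, and we increase $\lambda_0$ as required.

Let $Q$ be the probability measure with density $e^{S-\Lambda(\lambda)}$. Under $Q$ the variables $U_i=\log g_i$ are finite and independent. Let $\mu$ and $v$ be the mean and variance of $S$ under $Q$. Jensen's inequality gives
$$\log Eg_i\le E_QU_i\le\log(Eg_i^2/Eg_i).$$
Also $\Lambda(\lambda)\le\lambda b_n+\sum\Delta_i\le C\lambda^2$, since $\Delta_i\le\lambda^2E\eta_i^2$. Hence, by (8),
$$\Lambda(\lambda)\le\mu\le C\lambda^2 .$$

The convex function $A(y)=e^y+e^{-y}-2$ satisfies $A(y)\ge y^2$ and $gA(\log g)=(g-1)^2$. Therefore
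$$v\le\sum E_QA(U_i)\le2\sum E(g_i-1)^2\le C\lambda^2 .$$
In particular $A(E_QU_i)\le C\lambda^2$, so $|E_QU_i|\le3\log\lambda$. If $|U_i-E_QU_i|>6\log\lambda$, then $|U_i|>3\log\lambda$ and
$$|U_i-E_QU_i|^3\le8|U_i|^3\le\lambda^{-5/2}A(U_i).$$
It follows that
$$v_3=\sum E_Q|U_i-E_QU_i|^3\le6v\log\lambda+1.$$

Put $r=150\log\lambda$. We claim that $Q(|S-\mu|\le r)\ge1/\lambda$. If $v\le r^2/4$, this follows from Chebyshev's inequality. Otherwise $v>1$ and $rv^{-1/2}<2$. The standard normal density exceeds $1/20$ on $[-2,2]$, so the Berry–Esseen theorem gives
$$Q(|S-\mu|\le r)\ge(r/10-14\log\lambda)v^{-1/2}=v^{-1/2}\log\lambda\ge1/\lambda .$$
Returning to the original measure, we obtain
$$\mathrm{pr}(S\ge\mu-r)\ge E_Q\{e^{\Lambda(\lambda)-S}1(|S-\mu|\le r)\}\ge\exp\{-(\mu-r)+\Lambda(\lambda)-301\log\lambda\}.$$

Now fix a large $t$ and put $\lambda_1=e^t$. Take $n$ so large that $\lambda_1\rho\le\frac12$ and the hypothesis holds on $[\lambda_0,\lambda_1]$. On this interval $\mu-r$ is continuous in $\lambda$, by dominated convergence. It is at most $C\lambda_0^2<t/2$ at $\lambda_0$, and at least $151t$ at $\lambda_1$. Hence it equals $t/2$ at some $\lambda$, and this $\lambda$ satisfies $t/2\le C\lambda^2$. The last display and $S\le l_n/2$ complete the proof. □

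*Proof of Theorem* 2. Passing to a further subsequence does not change $F$. Label the observations so that $E|\eta_1|\ge E|\eta_2|\ge\cdots$. We may assume that $E|\eta_i|\to a_i$ for every $i$ and that $b_n\to b\in[-\infty,\infty]$. Changing the signs of all the $\xi_i$ leaves $l_n$ unaltered, so we take $b\ge0$.

Let $k\le\infty$ be the number of positive $a_i$. Since $E\eta_i\to0$, both $E(\eta_i)_+$ and $E(\eta_i)_-$ tend to $a_i/2$. In case (b), $E|\eta_i|\le C\max|w_j|$, so $k=0$.

We have $\bar F(t)\ge\limsup\mathrm{pr}(l_n\ge t)$. As $\bar F$ is nonincreasing, the bounds need only be proved for large $t$. There are five cases.

*Case* 1: $b=\infty$. Take $\lambda=1$. By (7), $Ee^S\to\infty$, and by (8), $Ee^{2S}\le C(Ee^S)^2$. The Paley–Zygmund inequality gives $\mathrm{pr}(e^S\ge\frac12Ee^S)\ge c$. Thus $F$ has an atom at infinity.

*Case* 2: $0<b<\infty$. By (7), Lemma 2 applies with $\gamma(\lambda)=b\lambda/2$. This gives (6).

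*Case* 3: $b=0$, $k<\infty$, and $\sum_{i>k}\mathrm{pr}(|\xi_i|>u)$ does not tend to zero for some $u\in(0,1)$. Since $b=0$, we may change signs again. Along a subsequence we then have $\sum_{i>k}\mathrm{pr}(\eta_i<-u)\ge c_0>0$. For $2/u\le\lambda\le\lambda_1$,
$$\sum_{i>k}\Delta_i\ge c_0u\lambda/2,\qquad\max_{i>k}\Delta_i\le\lambda_1E|\eta_{k+1}|\to0.$$
As $\log(1+y/2)\ge y/4$ on $[0,2]$, (7) gives $\Lambda(\lambda)\ge c_0u\lambda/8-o(1)$ uniformly in this range. Lemma 2 with $\gamma(\lambda)=c_0u\lambda/16$ gives (6).

*Case* 4: $b=0$ and $k=\infty$. Since $\Delta_i\ge\lambda E(\eta_i)_--1$, we have $1+\Delta_i/2\ge\lambda E(\eta_i)_-/2$. Fix $j\ge1$ and retain the first $j+302$ terms of the sum in (7). This gives
$$\Lambda(\lambda)\ge(j+302)\log\lambda-C_j$$
on $[1,\lambda_1]$ for large $n$, where $C_j$ does not depend on $\lambda_1$. Lemma 2 with $\gamma(\lambda)=j\log\lambda$ shows that $\bar F(t)\ge c_jt^{j/2}e^{-t/2}$ for large $t$. This holds for every $j$.

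*Case* 5: $b=0$, $k<\infty$, and $\sum_{i>k}\mathrm{pr}(|\xi_i|>u)\to0$ for every $u>0$. Here $k\ge1$, since otherwise (4) would give $\Gamma+|\beta|\to0$. Along a subsequence, Lemma 1 applies with $b=0$ and some $\sigma\in[0,1]$.

For $i\le k$, the variables $(\eta_i)_+$ have means bounded away from zero and bounded second moments. By the Paley–Zygmund inequality and independence, there is $u\in(0,1)$ such that the event $\{\xi_1>u,\ldots,\xi_k>u\}$ has probability at least $c$. This event is independent of $Z_n$. On it,
$$l_n/2\ge k\log(1+u\lambda)+\lambda Z_n-\tfrac12\lambda^2\sigma^2+o_p(1)$$
uniformly on bounded sets of $\lambda\ge0$. If $\sigma=0$, taking $\lambda$ arbitrarily large shows that $F$ has an atom at infinity.

Suppose that $\sigma>0$. Let $R(z)=(1+u|z|)^ke^{z^2/2}$ and let $Z$ be standard normal. Since $\mathrm{pr}(|Z|>z)\asymp(1+z)^{-1}e^{-z^2/2}$ for $z\ge0$,
$$\mathrm{pr}\{R(Z)>y\}\asymp y^{-1}(1+\log y)^{(k-1)/2}\qquad(y\ge1).$$
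When $Z_n>0$, take $\lambda$ equal to $\hat\lambda=Z_n/\sigma^2$, which is at least $Z_n/\sigma$. We obtain
$$\bar F(t)\ge c\,\mathrm{pr}\{Z>0,\ R(Z)>e^{t/2}\}\ge c(1+t)^{(k-1)/2}e^{-t/2}.$$
The right-hand side has the order of $\mathrm{pr}(\chi^2_{k+1}\ge t)$.

For the reverse inequality in case (a), let $M=\prod_{i\le k}(1+|\xi_i|)$. Then $M\ge1$, $EM\le C$, and $M$ is independent of $Z_n$. For all real $\lambda$,
$$G_0(\lambda)\le\log M+k\log(1+|\hat\lambda|)+k|\lambda-\hat\lambda|+G_k(\lambda).$$
By Lemma 1 with $a=\pm k$, the supremum of the sum of the last two terms is $(Z_n^2+k^2)/(2\sigma^2)+o_p(1)$. Hence $e^{l_n/2}\le CMR(Z_n/\sigma)$ with probability tending to one. Condition on $M$, and use the tail bound for $R(Z)$ together with the trivial bound $1/y$ for $y<1$. This gives
$$F((t,\infty])\le\liminf\mathrm{pr}(l_n>t)\le C(1+t)^{(k-1)/2}e^{-t/2}.$$

All five cases give (5). In case (b) only Cases 1–3 can occur, and they give (6). The tail is heavier than every chi-squared tail except possibly in Case 5 with $\sigma>0$, which proves the last assertion. □

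We now allow the design to be random. The distribution of $l_n$ is then a mixture, and it is important that (5) holds at every $t$.

**Theorem 3.** *Suppose that* (i) *and* (ii) *hold and that* (1) *fails. Then there are $c>0$ and a subsequence along which, for every $\alpha\in(0,1)$,*
$$\liminf\frac{\mathrm{pr}\{m(x)\notin I_\alpha\}}{1-\alpha}\ge cz_\alpha.\tag{9}$$
*In case* (b) *the right-hand side can be replaced by $c\exp(cz_\alpha)$.*

*Proof.* Let $D_n$ be the set of designs for which $\Gamma+|\beta|\ge u$, $\delta\le u_n$ and, in case (b), $\max|w_i|\le u_n$. We can choose $u>0$, $u_n\to0$ and a subsequence so that $\mathrm{pr}(D_n)\ge u$.

The conditional distribution $F_n$ of $l_n$ given the design is a random element of the space of probability measures on $[0,\infty]$. This space is compact and metrisable under weak convergence. Let $\pi_n$ be the law of $F_n$ given $D_n$. Along a further subsequence, $\pi_n$ converges weakly to some $\pi$.

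If $F$ is in the support of $\pi$, every open ball about $F$ has positive $\pi_n$-measure for all large $n$. Thus $F$ is a limit of $F_n$ along a sequence of designs in $D_n$, and Theorem 2 applies to it. Let $\mathcal F_c$ be the closed set of measures satisfying (5) with constant $c$. These sets increase as $c\downarrow0$ and cover the support of $\pi$, so $\pi(\mathcal F_c)>0$ for some $c$. The map $F\mapsto F((t,\infty])$ is lower semicontinuous. Hence, for every $t\ge0$,
$$\liminf\mathrm{pr}(l_n>t)\ge u\int F((t,\infty])\,\pi(dF)\ge u\,\pi(\mathcal F_c)\,c\,e^{-t/2}.$$
Put $t=z_\alpha^2$ and use $1-\alpha\le\min(1,z_\alpha^{-1})\exp(-z_\alpha^2/2)$. In case (b), use (6) in place of (5). □

*Remark* 2. Under (i)–(iii), suppose that $\liminf\mathrm{pr}\{m(x)\in I_\alpha\}\ge\alpha$ for each of a sequence of levels tending to one. Theorem 3 forces (1), so the coverage is asymptotically exact at every level. The level above which undercoverage sets in when (1) fails depends on the model, and no claim is made about a single preassigned level.

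*Remark* 3. Both orders in Theorem 3 are attained. Take $x=0$, $m=0$, the uniform kernel and standard normal errors. Let $X_1=h/2$, and let $X_i=h/\{2(n-1)^{1/2}\}$ for $i\ge2$. The fitted line passes through the two group means, so
$$w_1=-2^{-1/2},\qquad w_i=\{2(n-1)\}^{-1/2}\quad(i\ge2).$$
This is Case 5 with $k=1$ and $\sigma^2=\frac12$. Every limit distribution has $\bar F(t)\asymp e^{-t/2}$, so the left-hand side of (9) has exact order $z_\alpha$ as $\alpha\to1$. Wilks' theorem fails here although the estimator is unbiased and exactly normal.

For the second order, take a nonrandom design in case (b) with $\Gamma\to0$, $\beta\to b\ne0$ and $q(B)\to\sigma^2>0$. Lemma 1 gives the limit $(Z+b/\sigma)^2$, for which the ratio in (9) is at most $C\exp(|b|z_\alpha/\sigma)$.

*Remark* 4. Theorem 3 has no counterpart for the quadratic approximation $(\sum\xi_i)^2/\sum\xi_i^2$ to $l_n$. For any independent symmetric $\xi_i$, the tail of that statistic is at most a universal constant times the $\chi^2_1$ tail (Pinelis, 1994).

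*Remark* 5. Condition (ii) cannot be reduced to $E_*\varepsilon_i=0$ in either direction of Theorem 1. Take $m=0$ and $w_i=n^{-1/2}$, as given by the uniform kernel and a design within the window that is symmetric about $x$. Let $(-1)^i\varepsilon_i$ equal $1$ with probability $1-n^{-2}$, and $1-n^2$ otherwise. The errors are centred and (1) holds, but $l_n\to0$ in probability.

Now replace $\varepsilon_1$ by $n^{1/2}\zeta1(|\zeta|\le n)$, where $\zeta$ is symmetric. By (2), $l_n$ converges in distribution to
$$2\sup_{\lambda\ge0}\{\log(1+\lambda|\zeta|)-\lambda^2/2\}.$$
As a function of $|\zeta|$ this is an increasing bijection of $[0,\infty)$, so $\zeta$ can be chosen to make the limit $\chi^2_1$. Yet $\Gamma$ does not tend to zero.

## 4. Explicit results

We finally evaluate (1) in a model where the variance may be infinite and, as in Gaïffas (2005), the design density may vanish or be unbounded at $x$. The point $x$, the function $m$ and the distribution of $(X_i,Y_i)$ are now fixed. We assume the following conditions.

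(iv) The $X_i$ are independent with density $f(y)\sim f_0|y-x|^\nu$ as $y\to x$ in $[0,\infty)$, where $f_0>0$ and $\nu>-1$. The function $m$ has two continuous derivatives near $x$, and $m''(x)\ne0$.

(v) $K$ is a bounded symmetric density on $[-1,1]$, and $h$ is nonrandom, nonincreasing in $n$ and tends to zero.

(vi) $\varepsilon_i=\varsigma(X_i)e_i$, where $\varsigma$ is bounded away from zero and infinity near $x$. The $e_i$ are independent copies of a nondegenerate variable $e$ with mean zero, and are independent of the design.

Put $N=N_n=nh^{1+\nu}$ and $H(y)=E\min(e^2,y^2)$. The classical condition for $e$ to lie in the domain of attraction of the normal law is
$$y^2\,\mathrm{pr}(|e|>y)/H(y)\to0\qquad(y\to\infty).\tag{10}$$

**Theorem 4.** *Under* (iv)–(vi), *$l\{m(x)\}$ is asymptotically $\chi^2_1$ if and only if* (10) *holds and*
$$Nh^4/H(Nh^2)\to0.\tag{11}$$

*Proof.* Suppose that $N$ is bounded along a subsequence. Along it, $J$ is empty, and so $l_n=0$, with probability bounded away from zero. Also (11) fails, because $H(y)\le y^2$. We may therefore assume that $N\to\infty$.

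By Chebyshev's inequality, in probability,
$$s_j/N\to\kappa_j=f_0\int y^j|y|^\nu K(y)\,dy,\qquad N^{-3}\sum W_i^2\to f_0\int(\kappa_2-y\kappa_1)^2|y|^\nu K^2(y)\,dy>0.$$
The integrals are over $[-1,1]$ if $x>0$ and over $[-1,0]$ if $x=0$. Since $\sum W_iT_i=0$ and $\sum|W_i|=O_p(N^2)$, Taylor's theorem gives
$$\sum W_id_i=N^2h^2\{\tfrac12m''(x)(\kappa_2^2-\kappa_1\kappa_3)+o_p(1)\}.$$
Here $\kappa_2^2\ne\kappa_1\kappa_3$, by symmetry if $x>0$ and by the Cauchy–Schwarz inequality if $x=0$. Hence, with fixed constants and with probability tending to one,
$$|J|\le CN,\qquad\max|w_i|\le CN^{-1/2},\qquad\Big|\sum w_id_i\Big|\asymp N^{1/2}h^2.\tag{12}$$
Conditions (i), (ii)(b) and (iii) follow. By Theorem 1, it suffices to show that, along any sequence of designs satisfying (12), $\Gamma+|\beta|\to0$ if and only if (10) and (11) hold.

Fix such a sequence, and put $y_n=N^{1/2}B$ and $\psi(y)=NH(y)/y^2$. Then $y_n\to\infty$ and $\psi$ is nonincreasing. As $\sum w_i^2=1$, (12) implies that at least $cN$ of the $|w_i|$ exceed $cN^{-1/2}$. Deleting the $d_i$ changes $q(B)^{1/2}$ by at most $\delta$, and $q(B)\asymp1$. Therefore $\psi(y_n)\asymp1$. By (4), $\Gamma\to0$ if and only if
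$$N\,\mathrm{pr}(|e|>uy_n)\to0\qquad(0<u<1).\tag{13}$$

Condition (10) implies (13), because $\psi(uy_n)\le u^{-2}\psi(y_n)$. Conversely, assume (13). For large $y$, choose $n$ with $y_n\le y<y_{n+1}$. By (v), $N_{n+1}\le2N_n$, so
$$\mathrm{pr}(|e|>y)=o(1/N_n),\qquad H(y)/y^2\ge H(y_{n+1})/y_{n+1}^2\ge c/N_n .$$
This proves (10).

It remains to examine $\beta$ under (10). Almost everywhere, $H'(y)=2y\,\mathrm{pr}(|e|>y)$. Thus $H$ is slowly varying, and $\mathrm{pr}(|e|>y)$ is of smaller order than $-\{H(y)/y\}'$. Integration gives $E(|e|-y)_+=o\{H(y)/y\}$. Consequently
$$\Big|\beta-\sum w_id_i/B\Big|\le\sum E(|\xi_i|-1)_+\le CNy_n^{-1}E(|e|-cy_n)_+\to0.$$
By (12), $\beta\to0$ if and only if $Nh^2/y_n\to0$. Since $\psi$ is nonincreasing and $\psi(uy_n)\sim u^{-2}\psi(y_n)$ for each $u>0$, this is equivalent to $\psi(Nh^2)\to\infty$, which is (11). □

*Remark* 6. If $Ee^2<\infty$, then (10) holds and $H(y)\asymp\min(y^2,1)$. The criterion becomes $nh^{1+\nu}\to\infty$ and $nh^{5+\nu}\to0$.

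If $\nu=0$ and $e$ has Student's distribution with two degrees of freedom, then (10) holds and $H(y)\asymp\log(1+y^2)$. The criterion becomes $nh\to\infty$ and $nh^5=o(\log n)$. Thus $h=n^{-1/5}$ is admissible although $m''(x)\ne0$.

If $\mathrm{pr}(|e|>y)\asymp y^{-a}$ for large $y$, with $1<a<2$, no bandwidth satisfying (v) gives a $\chi^2_1$ limit.

*Remark* 7. Corollary 1 contains Theorem 1 of Chen & Qin (2000), whose errors need not have the form (vi). Their conditional variance function $V$ is continuous and positive at $x$, which gives (ii)(a). They also assume $E|Y|^s<\infty$ and $n^{s-2}h^s\to\infty$ for some $s\ge4$. The calculation leading to (12), with $\nu=0$, then gives
$$\sum E_*|w_i\varepsilon_i|^s=O_p\{n(nh)^{-s/2}\}=o_p(1).$$
Hence $\max|w_i\varepsilon_i|\to0$ and $q(1)\to V(x)$ in probability. The same calculation shows that $\sum w_id_i=O_p\{(nh^5)^{1/2}\}$, and that this order is exact when $m''(x)\ne0$.

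## References

Bahadur, R. R. & Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31**, 1015–27.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28**, 2998–3022.

Chen, S. X. & Qin, Y. S. (2000). Empirical likelihood confidence intervals for local linear smoothers. *Biometrika* **87**, 946–53.

Cheng, C., Liu, Y. & Liu, Z. (2017). Empirical likelihood ratio under infinite second moment. *Commun. Statist. Theory Meth.* **46**, 6909–15.

Fang, Q., Guo, S., Hong, Y. & Qiao, X. (2025). On robust empirical likelihood for nonparametric regression with application to regression discontinuity designs. arXiv:2504.01535.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Meth. Statist.* **14**, 1–27.

Giné, E., Götze, F. & Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Prob.* **25**, 1514–31.

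Hjort, N. L., McKeague, I. W. & Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–111.

Li, X., Liu, S.-H., Shao, Q.-M., Shi, H. & Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

Ma, J. & Yu, Z. (2020). Empirical likelihood covariate adjustment for regression discontinuity designs. arXiv:2008.09263.

Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.* **23**, 396–421.

Otsu, T., Xu, K.-L. & Matsushita, Y. (2015). Empirical likelihood for regression discontinuity design. *J. Economet.* **186**, 94–112.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–49.

Owen, A. B. (2001). *Empirical Likelihood*. Boca Raton: Chapman and Hall/CRC.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* **22**, 357–68.

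Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* **82**, 862–4.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**, 1215–21.
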